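# Minimizing cubic RBF surrogates without safeguards: polynomial iteration bounds and global convergence for smooth nondegenerate problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the algorithm that interpolates all evaluated points by cubic Radial Basis Function (RBF) models, moves to a global solution of the surrogate problem, and samples that point, $n$ coordinate perturbations of it and one random point. It has no filter, trust region, line search or penalty function. The data are assumed to lie in the Sobolev space $H^{(n+5)/2}$, and evaluations and surrogate solutions are exact. For a strongly convex objective with affine constraints, at most $Cn^{5/2}\kappa^4\log(\kappa/\varepsilon)$ iterates lie farther than $\varepsilon$ from the solution. Here $C$ is absolute and $\kappa$ is a condition number measured in a Sobolev-type seminorm. For nonconvex problems with black-box constraints and nondegenerate global minimizers, the same bound holds per minimizer after an almost surely finite initial phase. If the global minimizer is also unique and interior to the box, convergence is almost surely R-superlinear. The main tool is a bound, polynomial in the dimension, on the prediction errors that the models accumulate over all length scales.

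**Keywords** Global optimization · Radial basis functions · Surrogate models · Evaluation complexity.

## 1 Introduction

The purpose of this paper is to show that minimizing a surrogate model can by itself lead to a global minimizer at a fast rate. The problem considered is

$$\begin{array}{ll}\text{minimize} & f(x)\\ \text{subject to} & c_i(x)\le 0,\ i\in\mathcal I\\ & c_i(x)=0,\ i\in\mathcal E\\ & x\in\mathcal D,\end{array}\tag{1}$$

where $\mathcal D\subset\mathbb R^n$ is a compact box with nonempty interior, and $f$ and the finitely many $c_i$ are expensive black-box functions. We write $\mathcal D_V$ for the feasible set, $f^*$ for the optimal value and $\mathcal X^*$ for the set of global minimizers.

The most direct use of a surrogate is to minimize it, evaluate the minimizer, refit and repeat. Jones [7] showed by examples that this can stall at a nonstationary point, and discussed correcting the model gradient with nearby samples. Most convergence proofs rely on a further mechanism, such as a trust region [1,16], a pattern search [2] or dense sampling [5,12,13].

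Macêdo, Karas, Costa and Rocha [10] proposed the FbSA-RBF algorithm for (1). It ranks random perturbations of the best point by a cubic RBF model and by infeasibility, and submits the winner to a filter. Their analysis rests on a lower bound for the sampling densities. It uses no approximation property of the model and gives no rate, so it does not tell what the surrogate contributes.

The closest result known to us is due to Kim and Sanz-Alonso [9]. Their method alternates between the optimizer of a kernel interpolant and a random point. For bound constrained problems and Matérn smoothness $\theta$, its error after $k$ iterations is nearly $k^{-\theta/n}$, the minimax rate of Bull [3]. Nearly exponential rates at nondegenerate minimizers are known for branch and bound under a Gaussian process prior [4].

Here we idealize the selection rule of [10] by admitting every point of the box as a trial point, and we remove the acceptance test. We add the nearby samples suggested in [7] and the random point of [9]. For data in $H^{(n+5)/2}$, exact evaluations and globally solved surrogate problems, we prove the following.

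1. With affine constraints and a strongly convex objective, only $O(n^{5/2}\kappa^4\log(\kappa/\varepsilon))$ iterates are farther than $\varepsilon$ from the solution. This extends to nonconvex objectives under an error bound (Corollary 1).
2. With black-box constraints, suppose that linear independence and second-order sufficiency hold at the global minimizers. Then the iterates approach $\mathcal X^*$ almost surely, and the same count holds per minimizer after an initial phase, which may be exponentially long in $n$. If the minimizer is unique and interior to $\mathcal D$, the rate is R-superlinear (Theorem 3).

The difficulty is that nothing keeps the iterates at one scale. They may jump away and return, and each distant sample changes the model near the solution. The usual orthogonality argument for greedy kernel methods [15] gives a count of order $1/\varepsilon$, and covering arguments are exponential in $n$. Superconvergence estimates in terms of the global fill distance [8] do not see the clustering of the iterates.

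Theorem 1 resolves this by testing the interpolation equations against a weight. The idea comes from the weighted positivity method of Mayboroda and Maz'ya [11] for polyharmonic equations, and Lemma 2(ii) is a kernel counterpart of their inequality. We use a steeper weight, for which positivity fails, and show that the failure has a trace that is polynomial in $n$.

Section 2 describes the models and the algorithm. Section 3 bounds the accumulated errors, Section 4 contains the convergence analysis, and Section 5 concludes. Throughout, $C$ denotes absolute constants, independent in particular of $n$.

## 2 The plain surrogate algorithm

### 2.1 Radial basis functions

A *sample set* is a finite set $\mathcal A$ containing $n+1$ affinely independent points. The model $I_{\mathcal A}v$ is the unique function of the form

$$\sum_{z\in\mathcal A}\gamma_z\|x-z\|^3+\text{affine},\qquad \sum_z\gamma_z=0,\quad \sum_z\gamma_zz=0,$$

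that agrees with $v$ on $\mathcal A$. We refer to [14] for this and for the other standard facts of this subsection.

A *functional* is a finite linear combination of evaluations $\delta_x$ and derivatives $\partial_{u,x}:v\mapsto u^T\nabla v(x)$. It is *balanced* if it annihilates affine functions. The product $w\tau$ is the functional $v\mapsto\tau(wv)$.

For a symmetric kernel $J(x,y)$, let $\langle\tau,\tau'\rangle_J$ be the result of applying $\tau$ in $x$ and $\tau'$ in $y$. We write $J\succeq J'$ if $J-J'$ is positive semidefinite, and $\|\tau\|_J^2=\langle\tau,\tau\rangle_J$ if $J\succeq0$. Products of positive semidefinite kernels are positive semidefinite. On balanced functionals, $\|x-y\|^3$ defines an inner product $\langle\cdot,\cdot\rangle$ with norm $[\,\cdot\,]$.

Let $V(\mathcal A)$ be the space of balanced combinations of the $\delta_z$, $z\in\mathcal A$. The *error functional* of $\lambda$ is $\lambda_{\mathcal A}(v)=\lambda(v-I_{\mathcal A}v)$. It is balanced and orthogonal to $V(\mathcal A)$. Hence it has least norm among the balanced functionals $\lambda-\sum_{z\in\mathcal A}b_z\delta_z$, and its norm does not increase when $\mathcal A$ grows.

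For $\nu=\lambda_{\mathcal A}$, orthogonality means that $y\mapsto\nu(\|y-\cdot\|^3)$ agrees on $\mathcal A$ with an affine function. Subtracting the latter gives a function $G$ such that

$$G=0\ \text{on }\mathcal A,\qquad \lambda'(G)=\langle\lambda'_{\mathcal A},\nu\rangle\quad\text{for every functional }\lambda'.\tag{2}$$

**Definition 1** The set $\mathcal A$ *resolves $x$ at scale $\Delta$* if $[(\delta_x)_{\mathcal A}]\le\Delta^{3/2}$ and $[(\partial_{u,x})_{\mathcal A}]\le\Delta^{1/2}$ for all unit vectors $u$.

**Lemma 1** *(i) If $\mathcal A$ contains $x$ and, for each $i$, one of the points $x\pm\sigma e_i$, then it resolves $x$ at scale $4n\sigma$.*

*(ii) If $\mathcal A$ resolves $x$ at scale $\Delta$, then it resolves any $y$ at scale $13(\Delta+\|y-x\|)$.*

*Proof* For $d=\|y-x\|$ and unit $u$, direct computation gives

$$[\delta_y-\delta_x-\partial_{y-x,x}]^2=4d^3,\qquad [\partial_{u,y}-\partial_{u,x}]^2\le12d.$$

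Thus each coordinate difference quotient differs from $\partial_{e_i,x}$ by a functional of norm $2\sqrt\sigma$, and (i) follows from the least norm property. In (ii), the two error norms at $y$ are at most $\Delta^{3/2}+d\Delta^{1/2}+2d^{3/2}$ and $\Delta^{1/2}+(12d)^{1/2}$. □

To measure smoothness, put $g_t(x,y)=e^{-t\|x-y\|^2}$. Let $\|\cdot\|_\theta$ be the norm of the Hilbert space reproduced by the Matérn kernel

$$\Psi_\theta=\frac1{\Gamma(\theta)}\int_0^\infty g_t\,e^{-1/t}\,t^{-\theta-1}\,dt.\tag{3}$$

The Fourier transform of this kernel is $\pi^{n/2}\Gamma(\theta+n/2)\Gamma(\theta)^{-1}(1+\|z\|^2/4)^{-\theta-n/2}$, so the space is $H^{\theta+n/2}(\mathbb R^n)$. Define

$$|v|_*=\inf\big\{\|A\|_F+\|v_0\|_{5/2}:\ v(x)=x^TAx+v_0(x)+\text{affine on }\mathcal D\big\}.\tag{4}$$

This seminorm is finite exactly on $H^{(n+5)/2}(\mathcal D)$. For a quadratic it is at most the Frobenius norm of the Hessian. For other functions it may grow quickly with $n$.

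### 2.2 The algorithm

We choose the unit of length so that $\operatorname{diam}\mathcal D\le1$.

---

**Algorithm 1 – Plain surrogate iteration**

**Require:** a sample set $\mathcal A_0\subset\mathcal D$, a point $Y_0\in\mathcal A_0$, and $\sigma_0>0$ at most half the shortest edge of $\mathcal D$

**for** $k=1,2,\dots$ **do**

1. build the models $\hat f=I_{\mathcal A_{k-1}}f$ and $\hat c_i=I_{\mathcal A_{k-1}}c_i$
2. set $\hat h=\sum_{i\in\mathcal E}|\hat c_i|+\sum_{i\in\mathcal I}\max\{0,\hat c_i\}$
3. among the minimizers of $\hat h$ over $\mathcal D$, select a point $Y_k$ with least $\hat f$
4. set $\sigma_k=\min\{\sigma_{k-1}/2,\ \|Y_k-Y_{k-1}\|+\sigma_{k-1}/k\}$
5. draw $Z_k$ uniformly from $\mathcal D$, independently of the past
6. evaluate $f$ and the $c_i$ at $Y_k$, at $Z_k$ and, for each coordinate $j$, at one of the points $Y_k\pm\sigma_ke_j$ lying in $\mathcal D$
7. add these points to $\mathcal A_{k-1}$ to obtain $\mathcal A_k$

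**end for**

---

Each iteration uses at most $n+2$ evaluations. No iterate is rejected and no sample is discarded.

## 3 Accumulated error of the surrogate models

### 3.1 Kernel inequalities

We place the origin at the point of interest and write

$$a=\|x\|,\quad b=\|y\|,\quad p=x^Ty,\quad S=a+b,\quad q=2(ab+p)=S^2-\|x-y\|^2.$$

As a multiplier, $a$ denotes the function $\|\cdot\|$. For $R>0$, let $\eta_R=R/(R+a)$ and $\zeta_R=1-\eta_R=a\eta_R/R$. For $l=2,3,4$, define

$$K_l=\sum_{j\ge l}c_{l,j}\,q^jS^{2l-1-2j},\qquad c_{l,j}=\Big|\binom{l-1/2}{j}\Big|,\qquad K=K_2,\tag{5}$$

with $K_l=0$ if $x=0$ or $y=0$. The series converges because $0\le q\le S^2$. The kernels $ab$, $p$ and $q$ are positive semidefinite, and so is

$$S^{-s}=\Gamma(s)^{-1}\int_0^\infty e^{-ta}e^{-tb}t^{s-1}\,dt\qquad(s>0).$$

Hence $K_l\succeq0$.

In this section, $\tau$ denotes a functional with no derivative at the origin. Kernel inequalities extend to such functionals by taking limits of difference quotients. Expanding $q^2$ gives

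$$\|\tau\|_{q^2}^2=4|\tau(a^2)|^2+8\|\tau(ax)\|^2+4\|\tau(xx^T)\|_F^2.\tag{6}$$

Finally, $T_jv$ is the Taylor polynomial of degree $j$ at the origin, and $\tau^{(l)}(v)=\tau(v-T_{l-1}v)$. The notation $\|\cdot\|_J$ is also used for $\tau^{(l)}$ when $J$ is smooth enough.

**Lemma 2** *The following statements hold.*

*(i) We have $\|\tau\|_K=[\tau]$ for balanced $\tau$, and in general*

$$\|\tau\|_{K_l}^2=\frac1{|\Gamma(1/2-l)|}\int_0^\infty\|\tau^{(l)}\|_{g_t}^2\,t^{-l-1/2}\,dt.\tag{7}$$

*(ii) $SK_l\succeq c_{l,l}\,q^l$. Consequently,*

$$\|\eta_R\tau\|_{K_l}^2+\|\zeta_R\tau\|_{K_l}^2+\frac{c_{l,l}}R\|\eta_R\tau\|_{q^l}^2\le\|\tau\|_{K_l}^2.\tag{8}$$

*(iii) $K_{l+1}\preceq8(2l+1)\,ab\,K_l$ for $l=2,3$.*

*Proof* (i) Let $\phi_l=(-1)^l\|x-y\|^{2l-1}=(-1)^l(S^2-q)^{l-1/2}$. Then $K_l$ is the tail of the binomial series of $\phi_l$. So $\phi_l-K_l$ is a finite sum of terms that are positively homogeneous of some integer degree $i$ in $x$ and of degree $2l-1-i$ in $y$.

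For fixed $y\ne0$ we have $K_l=O(a^l)$. Hence the terms with $i<l$ add up to $T_{l-1}^x\phi_l$. By symmetry, the others add up to $T_{l-1}^y\phi_l$. Since $T^x_{l-1}T^y_{l-1}\phi_l=0$, we obtain

$$K_l=(1-T_{l-1}^x)(1-T_{l-1}^y)\phi_l.\tag{9}$$

This proves the first claim. For (7), apply $\tau^{(l)}$ in both variables to the classical formula

$$|\Gamma(1/2-l)|\,\phi_l=\int_0^\infty\Big(g_t-\sum_{i<l}\frac{(-t\|x-y\|^2)^i}{i!}\Big)t^{-l-1/2}\,dt.$$

It may be differentiated $2l-2$ times under the integral. The polynomial is annihilated, because each of its monomials has degree less than $l$ in $x$ or in $y$.

(ii) The first term of $SK_l$ is $c_{l,l}q^l$, and the others are positive semidefinite. For (8), expand $\|\eta_R\tau+\zeta_R\tau\|_{K_l}^2$. The cross term equals $R^{-1}\|\eta_R\tau\|_{SK_l}^2$.

(iii) Apply Hardy's inequality $\int_0^\infty F^2t^{s-1}dt\le4s^{-2}\int_0^\infty (F')^2t^{s+1}dt$ to finite sums $F(t)=\sum_i\gamma_ie^{-ta_i}$ with $a_i>0$. For $s\ge1$, it gives

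$$S^{-s}\preceq\frac{4(s+1)}s\,ab\,S^{-s-2}\preceq8ab\,S^{-s-2}.$$

For $j\ge l+1$ and $s=2j-2l-1$, we have $c_{l+1,j}=(2l+1)c_{l,j}/s$. The claim follows by comparing the series term by term. □

The next lemma connects these kernels with smooth functions.

**Lemma 3** *Let $\theta\in\{3/2,5/2,7/2\}$ and $\|v\|_\theta\le1$. If $\theta\ge l-1/2$, then*

$$|\tau^{(l)}(v)|\le C\|\tau\|_{K_l}.\tag{10}$$

*If $\theta\ge l+1/2$, then for all $R,\rho>0$,*

$$|\tau(T_lv-T_{l-1}v)|\le C\|\tau\|_{q^l},\tag{11}$$

$$|\tau^{(l)}(v)|\le C\big(\|\eta_1\tau\|_{q^l}+\|\zeta_1\tau\|_{K_l}\big),\tag{12}$$

$$|(\eta_R\tau)^{(l)}(v(\cdot/\rho))|\le C\rho^{1/2-l}\min\{1,R/\rho\}^{1/2}\|\tau\|_{K_l}.\tag{13}$$

*Proof* We have $|\tau^{(l)}(v)|\le\|\tau^{(l)}\|_{\Psi_\theta}$. Since $e^{-1/t}t^{-\theta-1}\le Ct^{-l-1/2}$, formulas (3) and (7) give (10).

The Taylor term of $g_t=e^{-ta^2}e^{-tb^2}e^{2tp}$ of degree $l$ in each variable is

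$$t^l\sum_{2i\le l}\frac{(ab)^{2i}(2p)^{l-2i}}{(i!)^2\,(l-2i)!}\preceq t^lq^l.$$

Integrating as in (3) proves (11).

For (12), put $\mu=\eta_1\tau$, so that $\zeta_1\tau=a\mu$ and

$$\tau^{(l)}(v)=\mu^{(l+1)}(v)+\mu(T_lv-T_{l-1}v)+(a\mu)^{(l)}(v).$$

Now use (10), (11) and Lemma 2(iii).

By homogeneity, it suffices to prove (13) for $\rho=1$. If $R\ge1$, it follows from (10) and (8). If $R<1$, apply (12) to $\eta_R\tau$, and use $\zeta_1\eta_R=R\eta_1\zeta_R$ and (8). □

We also need a substitute for Lemma 2(ii) with the weight $a^2$ in place of $a$. Expand (5) in powers of $p$, with coefficients depending on $(a,b)$, and let $K_l^{[i]}$ be the term containing $p^i$. The expansion converges absolutely for $|p|\le ab$, and (5) shows that $K_l^{[i]}\succeq0$ and $SK_l^{[i]}\succeq0$. Set

$$L=K_3^{[0]}+K_3^{[1]}+K_3^{[2]}.$$

Then $0\preceq L\preceq K_3$ and $SL\succeq0$. By Lemma 2(iii),

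$$\|\eta_R\tau\|_L^2\le40R^2\|\zeta_R\tau\|_K^2.\tag{14}$$

**Lemma 4** *Let $0<\epsilon\le1/2$ and $E(\tau)=\epsilon^{-2}\|\eta_\epsilon\eta_1\tau\|_L^2$. The following statements hold.*

*(i) $(a^2+b^2)K\succeq\frac38Sq^2-L$.*

*(ii) $R^{-2}\|\eta_R\eta_1\tau\|_L^2\le E(\tau)\le40\|\tau\|_K^2$ for all $R\ge\epsilon$.*

*(iii) If the $\tau_k$ are $K$-orthogonal and $\|\tau_k\|_K\le1$, then $\sum_kE(\tau_k)\le Cn^{5/2}\log(1/\epsilon)$.*

*Proof* (i) With $z=q/S^2$,

$$K=S^3\big((1-z)^{3/2}-1+\tfrac32z\big),\qquad K_3=-S^5\big((1-z)^{5/2}-1+\tfrac52z-\tfrac{15}8z^2\big).$$

Since $a^2+b^2=S^2(1-z)+2p$, it follows that

$$(a^2+b^2)K=\tfrac38Sq^2-K_3+2pK.$$

The difference $K_l-\phi_l$ has degree less than $l$ in $p$. Hence, for $i\ge l$,

$$K_l^{[i]}=c_{l,i}(2p)^i(a^2+b^2)^{l-1/2-i}.$$

For $i\ge3$ this gives $K_3^{[i]}=\frac5{2i}\,2pK_2^{[i-1]}$. Therefore $K_3-L\preceq2pK$, which proves (i).

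(ii) The second inequality follows from (14) and (8). Since $SL\succeq0$, the quantity $\|(a+s)\tau'\|_L$ is nondecreasing in $s\ge0$. For the first inequality, take $\tau'=\eta_1\tau/((a+R)(a+\epsilon))$ and compare $s=\epsilon$ with $s=R$.

(iii) The polarized form of (7) is an identity between kernels, valid in every dimension. Insert $g_t=e^{-ta^2}e^{-tb^2}\sum_i(2tp)^i/i!$ in it. Subtracting Taylor polynomials preserves the power of $p$ in each term, so $L$ is the contribution of $i\le2$. The substitution $t=\rho^{-2}$ gives

$$\|\mu\|_L^2\le C\sum_\varphi\int_0^\infty\big|\rho^2\mu^{(3)}(\varphi(\cdot/\rho))\big|^2\,d\rho,\tag{15}$$

where $\varphi$ runs over the $1+n+n^2$ functions $e^{-a^2}$, $x_ie^{-a^2}$ and $x_ix_je^{-a^2}$.

The mean square of the Fourier transform of $\varphi$ over the sphere of radius $2\sqrt s$ is at most $C\pi^ne^{-2s}(1+s^2/n^2)$. For $\theta=7/2$, polar coordinates and the duplication formula therefore give

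$$\begin{aligned}\|\varphi\|_\theta^2&\le\frac{C}{\Gamma(\theta+\frac n2)\Gamma(\frac n2)}\int_0^\infty e^{-2s}(1+s)^{\theta+n/2}s^{n/2-1}\Big(1+\frac{s^2}{n^2}\Big)ds\\&\le\frac{C\,2^{-n}\Gamma(n+\theta)}{\Gamma(\theta+\frac n2)\Gamma(\frac n2)}\le C\sqrt n.\end{aligned}$$

Put $\mu=\eta_\epsilon\eta_1\tau$. We bound the norm, relative to $\|\tau\|_K$, of the linear map $\tau\mapsto\rho^2\mu^{(3)}(\varphi(\cdot/\rho))$.

- For $\rho\le\epsilon$, write its value as $\rho^2\mu^{(2)}(\varphi(\cdot/\rho))-\mu(T_2\varphi-T_1\varphi)$. By (13), (11) and (8), the norm is at most $Cn^{1/4}\epsilon^{1/2}$.
- For $\rho>\epsilon$, apply (13) with $l=3$ and $R=1$ to $\eta_\epsilon\tau$. Lemma 2 gives $\|\eta_\epsilon\tau\|_{K_3}\le C\epsilon\|\tau\|_K$, so the norm is at most $Cn^{1/4}\epsilon\min\{\rho^{-1/2},\rho^{-1}\}$.

Applying Bessel's inequality for each $\varphi$ and $\rho$ in (15), we conclude that

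$$\sum_kE(\tau_k)\le Cn^{5/2}\Big(1+\int_\epsilon^1\frac{d\rho}\rho+\int_1^\infty\frac{d\rho}{\rho^2}\Big).\qquad\square$$

### 3.2 The main estimate

We first treat a single prediction.

**Lemma 5** *Suppose that $\mathcal A$ resolves $0$ at scale $\Delta$ and that $0<\|Y\|\le\Delta\le R$. Let $\lambda$ be $\delta_Y/\Delta$, or $\partial_{u,Y}$ with $\|u\|=1$. Let $\nu=\lambda_{\mathcal A}$, with $G$ as in (2). For $\beta\in\{0,1\}$, put*

$$\mu_\beta=\frac{\eta_R}{1+\beta a}\,\nu,\qquad\omega_\beta=\frac aR\,\mu_\beta,\qquad\xi_\beta=a\,\omega_\beta.$$

*Then $[\nu]^2\le C\Delta$ and*

$$\|\omega_\beta\|_{q^2}^2+\beta\|\xi_\beta\|_K^2\le C\Big(\frac{\Delta^3}R+\|\nabla G(0)\|^2+\|\mu_\beta\|_{q^2}^2+\frac{\|\mu_\beta\|_L^2}R\Big).\tag{16}$$

*Proof* Lemma 1(ii) gives $[\nu]^2\le C\Delta$. Together with (2), it also gives $|G|\le C\Delta^2$ and $\|\nabla G\|\le C\Delta$ at both $0$ and $Y$.

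We omit the index $\beta$. Since $\nu=\mu+(1+\beta R)\omega+\beta\xi$,

$$2\langle\xi,\nu\rangle_K=R^{-1}\langle\mu,\mu\rangle_{(a^2+b^2)K}+(1+\beta R)\|\omega\|_{SK}^2+2\beta\|\xi\|_K^2.$$

By Lemmas 4(i) and 2(ii), with $c_{2,2}=3/8$,

$$2\langle\xi,\nu\rangle_K\ge\tfrac34\langle\omega,\mu\rangle_{q^2}-R^{-1}\|\mu\|_L^2+\tfrac38\|\omega\|_{q^2}^2+2\beta\|\xi\|_K^2.\tag{17}$$

On the other hand, (9) gives $\langle\xi,\nu\rangle_K=\xi(G-T_1G)$. Here $\xi=w\nu$, where

$$w=\frac{a^2}{(R+a)(1+\beta a)},\qquad w\le\frac{a^2}R,\qquad\|\nabla w\|\le\frac{2a}R.$$

The function $wG$ vanishes on $\mathcal A$, so its model is zero. Thus

$$|\xi(G)|=|\nu(wG)|=|\lambda(wG)|\le C\Delta^3/R.$$

Moreover, $\xi(1)=\mu(a^2)/R$ and $\xi(x)=\omega(ax)$. By (6),

$$|\xi(T_1G)|\le C\Delta^2R^{-1}\|\mu\|_{q^2}+\|\nabla G(0)\|\,\|\omega\|_{q^2}.$$

Insert these two bounds in (17) and absorb the terms linear in $\|\omega\|_{q^2}$ by Young's inequality. Since $\Delta^4/R^2\le\Delta^3/R$, we obtain (16). □

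The first term on the right of (16) is small when $R$ is much larger than $\Delta$. The next theorem rests on the fact that the other three cannot be large often. The points and scales may occur in any order.

**Theorem 1** *Let $x^*\in\mathcal D$, $0<\varepsilon\le1/2$ and $\Lambda\ge1$, and let $\mathcal A_0\subset\dots\subset\mathcal A_N\subset\mathcal D$ be sample sets. For $1\le k\le N$, let $Y_k\in\mathcal D$ and $\Delta_k\in[\varepsilon,1/\varepsilon]$ be such that*

- *$0<\|Y_k-x^*\|\le\Delta_k$;*
- *$\mathcal A_{k-1}$ resolves $x^*$ at scale $\Delta_k$;*
- *$\mathcal A_k$ resolves $Y_k$ at scale $\Delta_k/\Lambda^2$.*

*Then, for $|v|_*<\infty$, the errors $v_k=v-I_{\mathcal A_{k-1}}v$ satisfy*

$$\sum_{k=1}^N\Big(\frac{\|\nabla v_k(Y_k)\|^2}{\Delta_k^2}+\frac{|v_k(Y_k)|^2}{\Delta_k^4}\Big)\le C|v|_*^2\Big(\frac N\Lambda+\Lambda\,n^{5/2}\log\frac\Lambda\varepsilon\Big).\tag{18}$$

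*Proof* Take $x^*=0$ and round each $\Delta_k$ up to a power of two. At most $C\log(1/\varepsilon)$ different scales then occur. Put $R_k=\Lambda\Delta_k$. It suffices to bound $\sum_k|\nu_k(v)|^2/\Delta_k^2$, where $\nu_k=(\lambda_k)_{\mathcal A_{k-1}}$ and $\lambda_k$ is any of the functionals at $Y_k$ allowed in Lemma 5.

By (4), we may assume that either $\|v\|_{5/2}\le1$, or $v=x^TAx$ with $\|A\|_F\le1$. In the second case the sum is unchanged when all points and scales are multiplied by $\varepsilon/(2\Lambda)$, so we may also assume $R_k\le1$. In both cases $R_k\ge\epsilon:=\varepsilon^2/(2\Lambda)$. We use this $\epsilon$ in Lemma 4.

*One prediction.* Fix a scale $\Delta$ and let $R=\Lambda\Delta$. Let $j$ be the first index with $\Delta_j=\Delta$, and put $\psi_i=(\partial_{e_i,0})_{\mathcal A_{j-1}}$. On balanced functionals, define

$$F_\Delta(\tau)=|(\eta_R\tau)^{(2)}(v)|^2+\|\eta_R\tau\|_{q^2}^2+\|\eta_R\eta_1\tau\|_{q^2}^2+\sum_{i=1}^n\langle\psi_i,\tau\rangle^2.$$

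By (6), this quadratic form has rank at most $Cn^2$. By (13), (8), (6) and Definition 1, it satisfies $F_\Delta(\tau)\le CR[\tau]^2$.

Let $\Delta_k=\Delta$, and apply Lemma 5 to $\nu_k$. The difference $\psi_i-(\partial_{e_i,0})_{\mathcal A_{k-1}}$ lies in $V(\mathcal A_{k-1})$, so (2) gives $\partial_iG(0)=\langle\psi_i,\nu_k\rangle$. By (16) and Lemma 4(ii),

$$\|\omega_1\|_{q^2}^2+\|\xi_1\|_K^2\le CW_k,\qquad W_k:=\frac{\Delta^2}\Lambda+F_\Delta(\nu_k)+RE(\nu_k).$$

In the first case, (12) applied to $\zeta_R\nu_k$ yields

$$|\nu_k(v)|\le|(\eta_R\nu_k)^{(2)}(v)|+C\big(\|\omega_1\|_{q^2}+\|\xi_1\|_K\big).\tag{19}$$

In the second case, $|\nu_k(v)|\le\|\mu_0\|_{q^2}+\|\omega_0\|_{q^2}$ by (6). Since $\mu_0=\mu_1+\eta_R\zeta_1\nu_k$ and $R\le1$, inequality (14) gives

$$R^{-1}\|\mu_0\|_L^2\le2RE(\nu_k)+80R\|\xi_1\|_K^2\le CW_k,$$

and we apply (16) with $\beta=0$. In both cases, $|\nu_k(v)|^2\le CW_k$.

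*Summation.* Write $\nu_k=\nu_k'+\nu_k''$ with $\nu_k''=(\lambda_k)_{\mathcal A_k}$. By hypothesis, $[\nu_k'']^2\le\Delta_k/\Lambda^2$, so

$$F_{\Delta_k}(\nu_k'')+R_kE(\nu_k'')\le C\Delta_k^2/\Lambda.$$

The functional $\nu_k'$ lies in $V(\mathcal A_k)$ and is orthogonal to $V(\mathcal A_{k-1})$. Hence the $\tau_k=\nu_k'/\sqrt{\Delta_k}$ are mutually orthogonal, with $[\tau_k]\le C$, and

$$\frac{W_k}{\Delta_k^2}\le C\Big(\frac1\Lambda+\frac{F_{\Delta_k}(\tau_k)}{\Delta_k}+\Lambda E(\tau_k)\Big).$$

By the bounds on the rank and size of $F_\Delta$, the middle terms of one scale add up to at most $Cn^2\Lambda$. By Lemma 4(iii), the last terms of all scales together add up to at most $C\Lambda n^{5/2}\log(1/\epsilon)$. This proves (18). □

## 4 Convergence analysis

### 4.1 Iteration bounds

From now on, $(Y_k)$ and $(\mathcal A_k)$ are generated by Algorithm 1, and we assume the following hypothesis.

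**H1** *The set $\mathcal D_V$ is nonempty and $M:=|f|_*+\sum_i|c_i|_*<\infty$.*

In particular, the data are of class $C^2$. The prediction error at iteration $k$ is

$$\mathrm{err}_k=\sum_v\big(|(v-\hat v)(Y_k)|+\|\nabla(v-\hat v)(Y_k)\|\big),$$

where $v$ runs over $f$ and the $c_i$, and $\hat v=I_{\mathcal A_{k-1}}v$.

**Theorem 2** *Assume H1. Let $x^*\in\mathcal D$, $B>0$, $\kappa=\max\{1,BM\}$ and $0<\varepsilon\le1/2$. For every realization of $(Z_k)$, the number of indices $k$ with*

$$\varepsilon<\|Y_k-x^*\|\le B\,\mathrm{err}_k\tag{20}$$

*is at most $Cn^{5/2}\kappa^4\log(\kappa/\varepsilon)$.*

*Proof* We may assume $\varepsilon\le1/39$. Put $r_k=\|Y_k-x^*\|$ and $\Lambda=C_1\kappa^2$, where the absolute constant $C_1\ge1$ is chosen below.

Since $\sigma_k\le2^{-k}$, we have $4n\sigma_k\le\varepsilon/\Lambda^2$ after discarding the first $\lceil\log_2(4n\Lambda^2/\varepsilon)\rceil$ indices. Among the remaining indices that satisfy (20), discard also the first one in each range $2^{-i}<r_k\le2^{1-i}$. The number of discarded indices is within the claimed bound.

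Every index $k$ that is left has a predecessor $j$ with $r_j\le2r_k$ and $4n\sigma_j\le r_k$. By Lemma 1, $\mathcal A_{k-1}$ resolves $x^*$ at scale $\Delta_k=39r_k$, and $\mathcal A_k$ resolves $Y_k$ at scale $\Delta_k/\Lambda^2$. Resolution is preserved when points are added, so Theorem 1 applies to any $N$ of these indices. Using $\Delta_k\le39$ and Minkowski's inequality, we get

$$\frac N{(39B)^2}\le\sum_k\frac{\mathrm{err}_k^2}{\Delta_k^2}\le CM^2\Big(\frac N\Lambda+\Lambda n^{5/2}\log\frac\Lambda\varepsilon\Big).$$

For $C_1$ large enough, the first term on the right is at most half of the left side. Solving for $N$ completes the proof. □

**Corollary 1** *Assume H1, and let the $c_i$ be affine. Let $\mathcal N(y)$ be the normal cone of $\mathcal D_V$ at $y$. Suppose that, for a finite set $\mathcal X\subset\mathcal D$ and some $B>0$,*

$$\operatorname{dist}(y,\mathcal X)\le B\operatorname{dist}(-\nabla f(y),\mathcal N(y))\quad\text{for all }y\in\mathcal D_V.\tag{21}$$

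*Then, for $\kappa=\max\{1,B|f|_*\}$ and $0<\varepsilon\le1/2$, at most $C|\mathcal X|n^{5/2}\kappa^4\log(\kappa/\varepsilon)$ iterates are farther than $\varepsilon$ from $\mathcal X$. If $f$ is strongly convex on $\mathcal D_V$ with modulus $\alpha$, this holds with $\mathcal X=\mathcal X^*$ and $B=1/\alpha$.*

*Proof* Affine functions are modelled exactly, so $Y_k$ minimizes $\hat f$ over $\mathcal D_V$. Thus $-\nabla\hat f(Y_k)\in\mathcal N(Y_k)$, and (21) gives $\operatorname{dist}(Y_k,\mathcal X)\le B\,\mathrm{err}_k$. Apply Theorem 2 to each point of $\mathcal X$. In the strongly convex case, (21) follows from the strong monotonicity of $\nabla f+\mathcal N$. □

For a strongly convex quadratic, $\kappa$ is at most $\sqrt n$ times the spectral condition number of the Hessian.

### 4.2 Global convergence

For general constraints we count the bounds among the inequalities and add the usual nondegeneracy hypothesis.

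**H2** *At each $x^*\in\mathcal X^*$, the gradients of the active constraints are linearly independent. With $\pi^*$ the multiplier vector and $W$ the Hessian of the Lagrangian, $d^TWd>0$ for every nonzero critical direction $d$.*

Here $d$ is critical if $\nabla c_i(x^*)^Td=0$ whenever $i\in\mathcal E$ or $\pi_i^*\ne0$, and $\nabla c_i(x^*)^Td\le0$ for the other active constraints. Under H2, every global minimizer is strict, so $\mathcal X^*$ is finite. The next lemma is a form of a classical error bound (compare [6]).

**Lemma 6** *Assume H1 and H2. There exist $\varepsilon_0,B>0$, depending only on the problem, such that $\operatorname{dist}(Y_k,\mathcal X^*)\le B\,\mathrm{err}_k$ whenever all models are within $\varepsilon_0$ of the data in $C^1(\mathcal D)$.*

*Proof* Otherwise there is a sequence of models converging to the data in $C^1(\mathcal D)$, whose selected points $Y\notin\mathcal X^*$ satisfy $\mathrm{err}=o(\operatorname{dist}(Y,\mathcal X^*))$.

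By linear independence, arbitrarily close to a global minimizer there is a feasible point $\bar x$ at which all inequalities are strict and the equality gradients are independent. By the inverse function theorem, the model problems eventually have feasible points tending to $\bar x$. Thus $Y$ is eventually a global solution of the model problem, and $\limsup\hat f(Y)\le f^*$. Along a subsequence, $Y\to x^*\in\mathcal X^*$.

Put $r=\|Y-x^*\|$. Passing to a further subsequence, we may assume that $(Y-x^*)/r\to d$ and that the active set $J$ of the model problem at $Y$ is constant. The active model gradients are eventually independent, so $Y$ has multipliers $\pi$, and $\pi\to\pi^*$. In particular, $J$ contains $\mathcal E$ and every $i$ with $\pi_i^*\ne0$. Since $\mathrm{err}=o(r)$, stationarity gives

$$rWd+\sum_{i\in J}(\pi_i-\pi_i^*)\nabla c_i(Y)=o(r).$$

By independence, $\pi-\pi^*=O(r)$. Hence $Wd$ lies in the span of the $\nabla c_i(x^*)$, $i\in J$.

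For $i\in J$ we have $c_i(Y)=o(r)$, so $\nabla c_i(x^*)^Td=0$. For the other constraints active at $x^*$ we have $c_i(Y)\le o(r)$, so $\nabla c_i(x^*)^Td\le0$. Thus $d$ is a unit critical direction with $d^TWd=0$, contradicting H2. □

The random points also improve the local accuracy of the models.

**Lemma 7** *Assume H1. Let $x^*$ be interior to $\mathcal D$, and let $\bigcup_k\mathcal A_k$ be dense in $\mathcal D$. Suppose that, along a sequence of indices, $\mathcal A_{k-1}$ resolves $x^*$ at scale $\Delta_k\to0$ and $0<\|Y_k-x^*\|\le\Delta_k$. Then $\mathrm{err}_k=o(\Delta_k)$ along that sequence.*

*Proof* Take $x^*=0$ and $m=(n+3)/2$. Let $\nu_k$ be any error functional of Lemma 5 for $\mathcal A_{k-1}$ and $Y_k$, with $R=\Delta=\Delta_k$. It suffices to show that $\tau_k=\nu_k/\Delta_k$ tends weakly to zero in $H^{-m-1}(\mathbb R^n)$.

By (16), (8) and (14), we have $\|\omega_1\|_{q^2}+\|\xi_1\|_K\le C\Delta_k$. Then (19) and (13) show that $(\tau_k)$ is bounded in $H^{-m-1}$. Let $\tau$ be a weak limit point. It is a balanced distribution supported in $\mathcal D$.

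For test functions $\varphi$ supported in a fixed compact set that excludes the origin,

$$\tau_k(\varphi)=\Delta_k^{-1}\xi_1\big(\varphi/(\zeta_R\zeta_1)\big).$$

On that set, each derivative of $1/(\zeta_R\zeta_1)$ is bounded uniformly in $k$. By (10) with $\theta=3/2$, $\tau$ belongs locally to $H^{-m}$ away from the origin.

The function $\|y-\cdot\|^3$ belongs locally to $H^{m+1}$ and depends continuously on $y$ in that space. So $U(y)=\tau(\|y-\cdot\|^3)$ is continuous, and it is annihilated by every $V(\mathcal A_j)$. By density, $U$ is affine on $\mathcal D$. Convolution with $\|\cdot\|^3$ is elliptic, since its symbol is a nonzero multiple of $\|z\|^{-n-3}$ for $z\ne0$. Therefore $\tau$ is smooth in the interior of $\mathcal D$, which contains the origin. It follows that $\tau\in H^{-m}(\mathbb R^n)$.

Contracting towards the origin and mollifying, we approximate $\tau$ in $H^{-m}$ by smooth balanced $\tau'$ supported in $\mathcal D$. Each of them satisfies $\tau'(U)=0$. With $\mathcal F$ the Fourier transform, this reads

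$$\int\mathcal F\tau(z)\,\overline{\mathcal F\tau'(z)}\,\|z\|^{-n-3}\,dz=0.$$

This form is continuous on the balanced elements of $H^{-m}$ supported in $\mathcal D$, whose transforms are $O(\|z\|^2)$ near zero. Passing to the limit gives $\tau=0$. □

**Theorem 3** *Assume H1 and H2. Let $B$ be given by Lemma 6 and $\kappa=\max\{1,BM\}$. The following statements hold.*

*(i) There is a random index $k_0$ with a geometrically decaying tail such that, for all $0<\varepsilon\le1/2$,*

$$\#\{k:\operatorname{dist}(Y_k,\mathcal X^*)>\varepsilon\}\le k_0+C|\mathcal X^*|\,n^{5/2}\kappa^4\log(\kappa/\varepsilon).$$

*In particular, $\operatorname{dist}(Y_k,\mathcal X^*)\to0$ and $f(Y_k)\to f^*$ almost surely.*

*(ii) If $\mathcal X^*=\{x^*\}$ and $x^*$ is interior to $\mathcal D$, then $\|Y_k-x^*\|^{1/k}\to0$ almost surely.*

*Proof* (i) Fix $\Delta>0$. By Lemma 1, a sufficiently fine grid in $\mathcal D$ resolves every point of $\mathcal D$ at scale $\Delta/2$. The error norms depend continuously on the nodes, uniformly over $\mathcal D$. Hence there are small balls around the grid points such that every sample set meeting all of them resolves all of $\mathcal D$ at scale $\Delta$.

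Apply (10) to extensions of the data in $H^{(n+5)/2}(\mathbb R^n)$, with the origin placed outside $\mathcal D$. For $\Delta$ small enough, the models on any such sample set are within $\varepsilon_0$ of the data in $C^1(\mathcal D)$.

Let $k_0$ be the first index by which the points $Z_k$ have visited all these balls. There are finitely many balls, each of positive probability, so $k_0$ has a geometrically decaying tail. Lemma 6 applies for $k>k_0$, and Theorem 2, used at each point of $\mathcal X^*$, gives the bound.

(ii) Almost surely, the $Z_k$ are dense and $r_k=\|Y_k-x^*\|\to0$. By Lemma 1, for $k\ge2$ the set $\mathcal A_{k-1}$ resolves $x^*$ at scale

$$\Delta_k=13(r_{k-1}+4n\sigma_{k-1})+r_k.$$

Lemmas 6 and 7 give $r_k=o(\Delta_k)$, the case $r_k=0$ being trivial. With $D_k=r_k+\sigma_k$, this means $r_k=o(D_{k-1})$. By step 4 of the algorithm,

$$D_k\le2r_k+r_{k-1}+\sigma_{k-1}/k=o(D_{k-1}+D_{k-2}).$$

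Consequently $D_k^{1/k}\to0$. □

## 5 Conclusions

On smooth problems with nondegenerate global minimizers, a cubic RBF surrogate needs no acceptance test. Coordinate perturbations and one random point per iteration are enough for the surrogate solutions to approach the global minimizers almost surely, also under black-box equality constraints. Whenever an error bound is in force, the number of iterations per digit of accuracy is polynomial in $n$ and $\kappa$.

The results count evaluations only, and each nonconvex surrogate problem is assumed to be solved globally. The perturbations shrink at least geometrically, so noisy evaluations are not covered. The index $k_0$ may be exponential in $n$. The exponents $5/2$ and $4$ are not claimed to be optimal, and finite-difference gradient methods have better bounds on convex problems. Whether similar rates hold with finitely many trial points, as in FbSA-RBF itself, remains open.

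## References

1. N. M. Alexandrov, J. E. Dennis, R. M. Lewis, and V. Torczon. A trust-region framework for managing the use of approximation models in optimization. *Struct. Optim.*, 15:16–23, 1998.
2. A. J. Booker, J. E. Dennis, P. D. Frank, D. B. Serafini, V. Torczon, and M. W. Trosset. A rigorous framework for optimization of expensive functions by surrogates. *Struct. Optim.*, 17:1–13, 1999.
3. A. D. Bull. Convergence rates of efficient global optimization algorithms. *J. Mach. Learn. Res.*, 12:2879–2904, 2011.
4. N. de Freitas, A. J. Smola, and M. Zoghi. Exponential regret bounds for Gaussian process bandits with deterministic observations. In *Proc. 29th International Conference on Machine Learning*, 2012.
5. H.-M. Gutmann. A radial basis function method for global optimization. *J. Global Optim.*, 19:201–227, 2001.
6. W. W. Hager and M. S. Gowda. Stability in the presence of degeneracy and error estimation. *Math. Program.*, 85:181–192, 1999.
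7. D. R. Jones. A taxonomy of global optimization methods based on response surfaces. *J. Global Optim.*, 21:345–383, 2001.
8. T. Karvonen, G. Santin, and T. Wenzel. General superconvergence for kernel-based approximation. arXiv:2505.11435, 2025.
9. H. Kim and D. Sanz-Alonso. Enhancing Gaussian process surrogates for optimization and posterior approximation via random exploration. arXiv:2401.17037, 2024.
10. M. J. F. G. Macêdo, E. W. Karas, M. F. P. Costa, and A. M. A. C. Rocha. Filter-based stochastic algorithm for global optimization. *J. Global Optim.*, 77:777–805, 2020.
11. S. Mayboroda and V. Maz'ya. Regularity of solutions to the polyharmonic equation in general domains. *Invent. Math.*, 196:1–68, 2014.
12. R. G. Regis. Stochastic radial basis function algorithms for large-scale optimization involving expensive black-box objective and constraint functions. *Comput. Oper. Res.*, 38:837–853, 2011.
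13. R. G. Regis and C. A. Shoemaker. A stochastic radial basis function method for the global optimization of expensive functions. *INFORMS J. Comput.*, 19:497–509, 2007.
14. H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.
15. T. Wenzel, G. Santin, and B. Haasdonk. Analysis of target data-dependent greedy kernel algorithms: convergence rates for $f$-, $f\cdot P$- and $f/P$-greedy. *Constr. Approx.*, 57:45–74, 2023.
16. S. M. Wild and C. A. Shoemaker. Global convergence of radial basis function trust region derivative-free algorithms. *SIAM J. Optim.*, 21:761–781, 2011.
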